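# Laslett's line segment problem with an informative window: an exact law of the iterated logarithm

Claude

*Autonomous unpublished manuscript*

A geological map shows the fractures in a rock surface only where nothing covers the rock. We ask what the map reveals about the fracture length distribution $F$ if the cover may depend on the fractures in any way. The fractures form a Poisson process of intensity $\lambda$ and are not all parallel. The exposed region is polygonal, has no arbitrarily small holes, fills at least a fixed fraction of a growing map, and has mean chord length at least $1/\varepsilon$. As $\varepsilon\to0$, the set of distributions that cannot be told apart from $F$, centred and rescaled, converges on every bounded interval to Finkelstein's limit set. To first order, the best possible asymptotic error in $F(x)$ is $\varepsilon\{F(x)(1-F(x))\log\log(1/\varepsilon)/(\lambda\zeta)\}^{1/2}$, where $\zeta$ is the mean absolute sine of the angle between two fractures. We construct an estimator that attains this error, and show that the nonparametric maximum likelihood estimator does not.

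*Keywords:* informative censoring; law of the iterated logarithm; line segment process; minimax bias; partial identification

## 1. Introduction

Van Zwet (2004) estimated a fracture length distribution from a map of Canadian granite on which much of the rock is hidden. The exposed part $W$ enters his likelihood chiefly through its area $|W|$ and the total mass $\kappa$ of its chord length measure. The likelihood is computed with $W$ held fixed. Thus the cover is tacitly taken to be independent of the fractures, although the consistency theorem mentions only joint ergodicity. But soil and water collect where rock is broken, and plants take root in cracks. What can be learned if the cover is allowed to depend on the fractures?

The estimation problem goes back to Laslett (1982). Wijers (1995) and van der Laan (1996) developed the asymptotics of the nonparametric maximum likelihood estimator (NPMLE), and Pawlas and Zikmundová (2019) compare the available estimators. In this work the window is uninformative. For informative missingness, the general worst-case bounds are governed by the fraction of data that is missing or contaminated; see Manski (2003) and Ma *et al.* (2024). Qiao and Valiant (2017) show that contamination does less harm when it must affect whole batches, fixed in advance. A cover can choose the sizes, shapes and positions of its batches after seeing the data.

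We find that the damage is governed by the mean chord length $|W|/\kappa$ and, to first order, not by the hidden fraction. Under the assumptions of Section 2, the optimal error in $F(x)$ for $\kappa/|W|\le\varepsilon$ is asymptotically

$$
\varepsilon\sqrt{\frac{F(x)(1-F(x))}{\lambda}}\;\sqrt{\frac{\log\log(1/\varepsilon)}{\zeta}} . \tag{1}
$$

Here the map grows first, and then $\varepsilon\to0$. Apart from its last factor, (1) is the standard error of the complete-data estimate from a single square of side $1/\varepsilon$. We also determine the whole set of distributions compatible with the map. It has the shape found by Finkelstein (1971) in her law of the iterated logarithm for empirical distributions, although no sampling error remains in our problem.

In the plane, the fluctuation of a count over a region has the same order as the perimeter of the region. This observation underlies the Imry–Ma argument for random field models, and our use of many scales is indebted to the rigorous versions of Aizenman and Wehr (1990) and Chatterjee (2018). The largest ratio of fluctuation to perimeter grows like the power $3/4$ of a logarithm (Leighton and Shor 1989; Ding and Wirth 2023; see also Cheng *et al.* 2026). Those results measure how far a plain sum can be distorted. A cover that is to defeat every estimator must reproduce the entire law of another map, and this leads to the smaller factor in (1).

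Section 3 defines our estimator. Section 4 bounds the difference that a cover can conceal, and Section 5 constructs a cover that conceals as much. Section 6 derives the main theorems. There we also show that the bias of the NPMLE can be as large as a multiple of $\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

## 2. Notation and statement of the problem

The left endpoints, lengths and orientations of the fractures form a Poisson process $\Phi$ on $\mathbb R^2\times(0,\infty)\times(-\pi/2,\pi/2)$ with intensity $\lambda\,\mathrm d\vec s\,\mathrm dF(x)\,\mathrm dJ(\theta)$. All length distributions have finite mean. We assume that $J$ is not a point mass, so that

$$
\zeta=\iint|\sin(\theta-\theta')|\,\mathrm dJ(\theta)\,\mathrm dJ(\theta')\in(0,1].
$$

For uniform $J$ we have $\zeta=2/\pi$. Ergodicity cannot replace the Poisson assumption here, since it would allow any number of extra fractures under large covered patches.

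Let $B_n=[0,n]^2$. A *window* is a finite union $W\subset B_n$ of closed triangles such that every component of $\mathbb R^2\setminus W$ has diameter at least 1. The last condition reflects the resolution of the map. We observe $W$ and the union of the fractures within it, written $\Phi\cap W$. If $\ell(r,\theta)$ is the line with orientation $\theta$ at signed distance $r$ from the origin, put

$$
\kappa(W)=\iint\#\{\text{components of }\ell(r,\theta)\cap W\}\,\mathrm dr\,\mathrm dJ(\theta).
$$

We use the same notation for convex sets and polygons. Fix $\tau>0$ and $0<p<1$, and define

$$
\mathcal C_n(\varepsilon)=\{\text{windows }W\subset B_n:\ |W|\ge pn^2,\ \kappa(W)\le\varepsilon|W|\},\qquad
\rho=\varepsilon\sqrt{\frac{\log\log(1/\varepsilon)}{\zeta}}.
$$

A random closed set $\mathcal W$ is *$\varepsilon$-regular* if, almost surely, $\mathcal W\cap B_n\in\mathcal C_n(\varepsilon)$ for all large $n$.

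The *identified set* $\mathcal I_\varepsilon$ consists of all $G$ with the following property. There is a stationary ergodic triple $(\Phi,\Phi',\mathcal W)$ in which $\Phi$ is as above, $\Phi'$ is Poisson with parameters $(\lambda',G,J)$ for some $\lambda'>0$, the set $\mathcal W$ is $\varepsilon$-regular, and $\Phi\cap\mathcal W=\Phi'\cap\mathcal W$ almost surely. Our problem is to describe $\mathcal I_\varepsilon$, and to estimate $F$ on $[0,\tau]$ as accurately as it permits.

Unless stated otherwise, $o(1)$ refers to $\varepsilon\to0$. Constants $c,C>0$ never depend on $\varepsilon$, $n$ or $W$. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Three classical results that we need are stated in the Appendix.

## 3. A nonparametric estimator

### 3.1. Geometry of the window

Let $e_\theta$ be the unit vector with orientation $\theta$. The *Steiner compact* $Z$ is the convex body with support function $u\mapsto\frac12\int|\langle u,e_\theta\rangle|\,\mathrm dJ(\theta)$. Write $K^r$ for the set of points within distance $r$ of $K$.

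**Lemma 1.** *For compact convex $K$ and $r\ge0$ we have $|K^r|^{1/2}\le(\kappa(K)+2r)/\sqrt{2\zeta}$. Equality holds for $K=Z$ and $r=0$.*

**Proof.** The number $\kappa(K)$ is the $J$-average of the width of $K$ perpendicular to $e_\theta$. Hence $\kappa(K^r)=\kappa(K)+2r$, $\kappa(Z)=\zeta$ and $\kappa(K)=2V(K,Z)$, where $V$ is the mixed area. In particular $|Z|=\zeta/2$. Now apply Minkowski's inequality. □

All vertices of $\partial W$ have even degree, so $\partial W$ splits into simple closed polygons $\Gamma_i$ without common edges. A point off $\partial W$ belongs to $W$ exactly when it lies inside an odd number of them. Let $l_i$ be the length of $\Gamma_i$, let $K_i$ be its convex hull, and let $\kappa_i$ be the value of $\kappa$ for the region that it encloses.

An edge of length $l$ and orientation $\varphi$ contributes $\frac l2\int|\sin(\varphi-\theta)|\,\mathrm dJ(\theta)$ to $\kappa$. The integral is bounded away from zero because $J$ is not a point mass. Therefore

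$$
\sum_i\kappa_i=\kappa(W),\qquad \kappa(K_i)\le\kappa_i,\qquad l_i\le C\kappa_i. \tag{2}
$$

If $l_i<1$, the inside of $\Gamma_i$ is too small to hold a component of $\mathbb R^2\setminus W$, so it lies in $W$.

### 3.2. Reduction to counts

A *pixel* is a unit lattice square, and an *$R$-block* is any $R\times R$ square of pixels in $B_n$. A pixel is *clear* if all points within distance $\tau+1$ of it belong to $W$.

Partition $(0,\infty)$ into $d$ classes, one of which contains $(\tau,\infty)$. Let $\omega_{zj}$ count the fractures of class $j$ with left endpoint in pixel $z$. The vectors $\omega_z$ are independent, and their common law $P_\alpha$ is a product of Poisson laws with means $\alpha_j=\lambda F(\text{class }j)$. Almost surely no two fractures are collinear, so $\omega_z$ can be read from the map whenever $z$ is clear. No pieces have to be linked across the cover.

Write $P^R_\alpha$ for the law of an $R\times R$ array of independent $P_\alpha$ vectors. For any array $\omega$ on $B_n$, let $\mathbb P_R(\omega)$ be the empirical distribution of its restrictions to the $R$-blocks.

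**Lemma 2.** *Let $W\in\mathcal C_n(\varepsilon)$ and $1\le l_0\le R$. There are at least $|W|(1-C\varepsilon R^2/l_0)$ $R$-blocks in which every pixel is either clear or within distance $\tau+1$ of some $K_i$ with $1\le l_i<l_0$. The constant depends only on $J$ and $\tau$.*

**Proof.** Call $\Gamma_i$ long if $l_i\ge l_0$. Let $W^\circ\subset B_n$ be the set of points inside an odd number of long polygons. It differs from $W$ by an area of at most $\sum_{l_i<l_0}l_i^2\le l_0\sum l_i$. The points within distance $2R+\tau+1$ of a long polygon have area at most $CR^2\sum l_i/l_0$. Every other point of $W^\circ$ lies in the lower left pixel of a block that is contained in $W^\circ$ and is further than $\tau+1$ from all long polygons. By (2), there are at least as many such blocks as claimed.

If a pixel of such a block is not clear, some point $y\notin W$ lies within distance $\tau+1$ of it. Since $y\in W^\circ$, the parity rule puts $y$ inside a polygon that is not long. Its length is at least 1, because $y\notin W$. □

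Take $l_0=1$. For fixed $R$ and small $\varepsilon$, any two arrays that agree on the clear pixels then satisfy

$$
\|\mathbb P_R(\omega)-\mathbb P_R(\omega')\|\le1-p/2. \tag{3}
$$

On the other hand, computing the Hellinger affinity gives

$$
\|P_\alpha^R-P_{\alpha'}^R\|\ge1-\exp\Big\{-\tfrac12R^2\sum_j\big(\sqrt{\alpha_j}-\sqrt{\smash[b]{\alpha'_j}}\big)^2\Big\}. \tag{4}
$$

### 3.3. Completing the map

Put $R_n=\lceil\log\log n\rceil$. An array $\omega$ on $B_n$ is *$\alpha$-typical* if $\|\mathbb P_{R_n}(\omega)-P_\alpha^{R_n}\|<1/R_n$.

For $x\le\tau$, use the two classes $(0,x]$ and $(x,\infty)$. Call $\alpha\ne0$ *compatible* if the counts on the clear pixels can be completed to an $\alpha$-typical array. We define $\hat F_n(x)$ as the midpoint between the infimum and the supremum of $\alpha_1/(\alpha_1+\alpha_2)$ over compatible $\alpha$, or as zero if there are none. The definition does not involve $\lambda$, $J$, $p$ or $\varepsilon$. The principle is familiar from minimum distance estimation (cf. Donoho and Liu 1988).

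**Lemma 3.** *Almost surely, for all large $n$ and all $x\le\tau$, the true array is $(\lambda F(x),\lambda(1-F(x)))$-typical.*

**Proof.** Here all limits are as $n\to\infty$, and $R=R_n$. Represent the lengths as $F^{-1}(U)$ with uniform $U$, so that the arrays are indexed by $u=F(x)\in[0,1]$.

Fix $u$. The empirical frequency of a block pattern of probability $\pi$ has variance at most $4R^2\pi/(n-R+1)^2$. The sum of $\sqrt\pi$ over all patterns is at most $C^{R^2}$. Hence $\|\mathbb P_R(\omega)-P^R_\alpha\|$ has $L^2$ norm at most $n^{-1+o(1)}$, uniformly in $u$. By Chebyshev's inequality and the Borel–Cantelli lemma, this distance is eventually below $1/(2R)$ whenever $u$ is a multiple of $R^{-4}$.

Likewise, each interval between two such multiples eventually contains at most $2\lambda n^2R^{-4}$ of the $U$s from $B_n$. Moving $u$ within an interval then changes both $\mathbb P_R(\omega)$ and $P_\alpha^R$ by $O(R^{-2})$. □

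## 4. What a cover cannot conceal

For $\alpha,\alpha'\in[0,\infty)^d$, write $\alpha\sim_\varepsilon\alpha'$ if the following holds along some sequence $n\to\infty$. There are windows $W_n\in\mathcal C_n(\varepsilon)$ and arrays $\omega_n,\omega_n'$, equal on the clear pixels, such that $\mathbb P_R(\omega_n)\to P_\alpha^R$ and $\mathbb P_R(\omega'_n)\to P^R_{\alpha'}$ for every $R$.

**Proposition 1.** *Fix $d$ and $\gamma>0$. Uniformly over $\alpha$ in a bounded set and $\alpha'\sim_\varepsilon\alpha$,*

$$
\sum_j\frac{(\alpha'_j-\alpha_j)^2}{\alpha_j+\gamma}\le(4+o(1))\rho^2 .
$$

The proof uses a sum of scores that is trimmed at many scales. Lemma 4 shows that the trimming preserves almost all of the signal. Lemma 5 shows that a hole in $W$ can move the trimmed sum only in proportion to its own $\kappa_i$.

We begin with a reduction. Add to $\omega_n$ and $\omega'_n$ the same array of independent Poisson($\gamma$) counts. Each pattern frequency has variance $O(n^{-2})$, so almost every realization shows that $\alpha+\gamma\sim_\varepsilon\alpha'+\gamma$. We may therefore assume that $\alpha$ stays in a compact subset of $(0,\infty)^d$, and bound

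$$
\delta=\Big\{\sum_j(\alpha_j'-\alpha_j)^2/\alpha_j\Big\}^{1/2}.
$$

Since $R$ is arbitrary in (3) and (4), we have $\delta\to0$.

Fix $\eta>0$ and an integer $m\ge1$, and put $t^2=2(1+\eta)\log\log(1/\varepsilon)$. We may assume $\delta\ge t\varepsilon$, since otherwise $\delta\le2\sqrt{1+\eta}\,\rho$ already. Choose a power of two $R$ with $\sqrt t\le\delta R<2\sqrt t$. Then $R\to\infty$ and $\varepsilon R\to0$.

Let $v=(\alpha'-\alpha)/\delta$. For $0\le s\le\delta$, let $\mathrm E_s$ refer to independent pixels with law $P_{\alpha+sv}$. The variable

$$
\xi_z=\sum_jv_j(\omega_{zj}-\alpha_j)/\alpha_j \tag{5}
$$

then has mean $s$ and variance $1+o(1)$.

Choose a *phase* $k\in\{0,\dots,m-1\}$. Subdivide an $R$-block successively into squares whose sides are $R$, the powers $2^i\in(1,R)$ with $i\equiv k\pmod m$, and 1. Each square has at most $4^m$ children. For a pixel $z$, let $T(z)$ be $\xi_z$ truncated to $[-\sqrt t,\sqrt t]$. For a square $Q$ whose children $Q_i$ have side $r$, put $y_i=T(Q_i)-\mathrm E_0T(Q_i)$ and

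$$
T(Q)=\psi(y^+)-\psi(y^-),\qquad \psi(w)=\min_A\Big\{\sum_{i\notin A}w_i+tr\sqrt{\#A}\Big\}.
$$

Here $A$ ranges over all sets of children, and $y^\pm$ are the coordinatewise positive and negative parts. Clearly $|T(Q)|\le t|Q|^{1/2}$. We shall use three further properties.

(a) A change in $y$ alters $T(Q)$ by at most the $\ell^1$ norm of the change.

(b) An arbitrary change in children of total area $a$ alters $T(Q)$ by at most $2t\sqrt a$. Indeed, setting those coordinates of $w\ge0$ to zero lowers $\psi(w)$ by an amount in $[0,t\sqrt a]$, by subadditivity of the square root.

(c) $T(Q)=\sum y_i$, unless $|\sum_{i\in A}y_i|>tr\sqrt{\#A}$ for some $A$.

Let $\bar T$ be the average over the $m$ phases of the value of $T$ on the whole $R$-block.

**Lemma 4.** *We have $\mathrm E_\delta\bar T-\mathrm E_0\bar T=(1+o(1))\delta R^2$. For small $\varepsilon$, $\operatorname{var}_s\bar T\le2R^2$ for all $s\in[0,\delta]$.*

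**Proof.** It suffices to treat one phase. Let $A$ be a non-empty set of children of $Q$, of total area $a$, and put $Y=\sum_Ay_i$. By (a), $Y$ is 1-Lipschitz in each of $a$ independent truncated pixel values. Its Doob martingale therefore has increments bounded by $2\sqrt t$, with conditional variances at most $1+o(1)$. The same argument for the whole block gives the variance bound.

The derivative in $s$ of an expectation is the covariance with the score. The score is a sum of independent centred pixel terms with bounded moments of every order. As $\mathrm E_0Y=0$, the Cauchy–Schwarz inequality gives $|\mathrm E_sY|\le Ca\delta\le C\sqrt{ta}=o(t\sqrt a)$. By Freedman's inequality and a union bound over $A$, the exception in (c) has probability at most

$$
\pi_r=C\exp\Big\{-\frac{(1-o(1))t^2}{2+2t^{3/2}/r}\Big\}.
$$

The difference $T(Q)-\sum y_i$ is bounded by $Ct|Q|^{1/2}$. By Rosenthal's inequality the score of $Q$ has $L^q$ norm at most $C|Q|^{1/2}$, for fixed $q\ge2$. Hölder's inequality now yields

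$$
\frac1{|Q|}\Big|\frac{\mathrm d}{\mathrm ds}\mathrm E_s\Big(T(Q)-\sum_iy_i\Big)\Big|\le Ct\,\pi_r^{1-1/q}. \tag{6}
$$

Choose $q$ with $(1+\eta)(1-1/q)>1$. There are $O(\log t)$ levels with $r<t^2$, and for these $\pi_r\le C\exp(-\sqrt t/5)$. There are $O(\log(1/\varepsilon))$ other levels, and for these $\pi_r\le(\log(1/\varepsilon))^{-1-\eta+o(1)}$. Thus the sum of (6) over all levels tends to zero.

For a single pixel, $\mathrm d\mathrm E_sT(z)/\mathrm ds=1+o(1)$, because the truncation level tends to infinity. Hence the derivative for the whole block is $(1+o(1))R^2$, uniformly in $s$. □

Let $H_i$ be the set of pixels within distance $\tau+1$ of $K_i$. For an $R$-block $Q$, let $\operatorname{osc}_i(Q)$ be the supremum of the change in $\bar T(Q)$ over pairs of arrays that agree outside $H_i$.

**Lemma 5.** *Uniformly over polygons with $1\le l_i<R/m$,*

$$
\sum_Q\operatorname{osc}_i(Q)\le\Big(1+\frac Cm+o(1)\Big)\frac{2tR^2\kappa_i}{\sqrt{2\zeta}},
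$$

*where the sum is over all $R$-blocks and $C$ does not depend on $m$.*

**Proof.** Suppose first that $l_i\le t^{1/4}$. Then $\#H_i\le Cl_i^2\le Ct^{1/4}\kappa_i$. Each pixel lies in at most $R^2$ blocks and can change $\bar T$ by at most $2\sqrt t$. The sum is therefore $O(t^{3/4}R^2\kappa_i)$.

Now let $l_i>t^{1/4}$. For small $\varepsilon$, the set $H_i$ fits in a square of side $l_i$. Fix a phase, and let $r\le l_i<r'$ be consecutive sides in its subdivision. All squares of side $r$ that contain a pixel of $H_i$ lie in $K_i^{\tau+3+2r}$. By (b), (2) and Lemma 1, the value of $T$ on a square of side $r'$ changes by at most

$$
2t(\kappa_i+2\tau+6+4r)/\sqrt{2\zeta}.
$$

By (a), the higher levels do not amplify these changes. At most $(r'+l_i)^2$ lattice squares of side $r'$ contain a pixel of $H_i$, and each occurs in the subdivision of at most $(R/r')^2$ blocks. Since $l_i\le C\kappa_i$, the sum for this phase is at most

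$$
\Big(1+o(1)+C\frac r{l_i}+C\frac{l_i}{r'}\Big)\frac{2tR^2\kappa_i}{\sqrt{2\zeta}}.
$$

Summing geometric series shows that the average of $r/l_i$ over the phases is at most $2/m+1/l_i$. Similarly, the average of $l_i/r'$ is at most $2/m+l_i/R\le3/m$. □

**Proof of Proposition 1.** Apply Lemma 2 with $l_0=R/m$. Since $\varepsilon R\to0$, it provides at least $(1-o(1))|W_n|$ blocks. On each of them we can turn $\omega_n$ into $\omega_n'$ by changing one $H_i$ at a time. By Lemma 5 and (2), the sum of $|\bar T(Q;\omega_n')-\bar T(Q;\omega_n)|$ over these blocks is at most

$$
(1+C/m+o(1))\,t\varepsilon\sqrt{2/\zeta}\;R^2|W_n|.
$$

For fixed $\varepsilon$ the function $\bar T$ is bounded. The convergence of $\mathbb P_R$ and the variance bound therefore give, for large $n$,

$$
\sum_Q|\bar T(Q;\omega_n)-\mathrm E_0\bar T|+\sum_Q|\bar T(Q;\omega'_n)-\mathrm E_\delta\bar T|\le3Rn^2 .
$$

Combine these two bounds with Lemma 4 and divide by $R^2|W_n|$. We obtain

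$$
(1-o(1))\delta\le(1+C/m+o(1))\,2\sqrt{1+\eta}\,\rho+\frac3{pR}.
$$

The last term is $o(\delta)$, because $\delta R\ge\sqrt t$. Finally let $m\to\infty$ and $\eta\to0$. □

**Corollary 1.** *Let $\alpha\sim_\varepsilon\alpha'$ with $\sum\alpha_j=\lambda+o(1)$. Let $\pi,\pi'$ be $\alpha,\alpha'$ normalized to sum to one. Uniformly over such pairs and over $g$ in a bounded subset of $\mathbb R^d$,*

$$
\Big|\sum_jg_j(\pi'_j-\pi_j)\Big|\le2\rho\big\{(\operatorname{var}_\pi g/\lambda)^{1/2}+o(1)\big\}.
$$

**Proof.** We may centre $g$ under $\pi$. The sum then equals $\sum g_j(\alpha_j'-\alpha_j)/\sum\alpha'_j$. By Proposition 1 the denominator is $\lambda+o(1)$, and the numerator is at most $(2+o(1))\rho\{\sum g_j^2(\alpha_j+\gamma)\}^{1/2}$ in absolute value. Let $\gamma\to0$. □

## 5. A least favourable cover

We now show that the bound is attained in every direction. The cover will consist of near copies of $Z$, of many different sizes.

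**Proposition 2.** *Let $g$ be a measurable function that takes finitely many values and vanishes outside some $(0,L]$. Suppose $\int g\,\mathrm dF=0$ and $0<\|g\|_2<1$ in $L^2(F)$. For small $\varepsilon$, the distribution $\mathrm dG=(1+2\rho g/\sqrt\lambda)\,\mathrm dF$ belongs to $\mathcal I_\varepsilon$, with $\lambda'=\lambda$.*

In this section the classes are the level sets of $g$ within $(0,L]$ that have positive mass. Longer fractures are set aside. Let $\alpha$ and $\alpha'$ be the class intensities under $F$ and $G$. With $\delta$ and $\xi_z$ defined as in Section 4, we have $\delta=2\rho\|g\|_2$. Under $P_\alpha$, the law of $\xi_z$ has mean 0 and variance 1 and does not depend on $\varepsilon$.

Fix $0<\eta<1$. By Lemma 1 there is a convex polygon $Z_\eta$, with the origin in its interior, such that $\kappa(Z_\eta)\le(1+\eta)\sqrt{2\zeta|Z_\eta|}$. We now take

$$
N=\log(1/\delta),\qquad R=\lfloor\delta^{-1/2}\rfloor,\qquad t^2=2(1-\eta)\log N,\qquad r_k=N^{3k}\quad(1\le k\le M).
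$$

Here $M\sim N/(12\log N)$ is the largest integer with $r_M\le\sqrt R$. Let $D_k$ be the set of pixels contained in $r_kZ_\eta$. Their number is $a_k=(1+o(1))r_k^2|Z_\eta|$.

Consider one $R$-block. Its *patches* are the block itself and all integer translates $D_k+z$ that it contains. To each patch we assign a *bush*, a convex polygon containing all points within distance $L+1$ of the patch. For the block we take an enlarged square, and for $D_k+z$ we take $(r_k+C)Z_\eta+z$. The *price* of a patch is the value of $\kappa$ on its bush. The block costs at most $CR$, and $D_k+z$ costs at most $(1+\eta+o(1))\sqrt{2\zeta a_k}$.

For two arrays on the block, let $\Delta(\omega,\omega')$ be the least total price of a family of patches outside which they agree. This is a metric, bounded by $CR$.

**Lemma 6.** *There is a coupling of $P_\alpha^R$ and $P_{\alpha'}^R$ with*

$$
\mathrm E\Delta(\omega,\omega')\le(1+\eta+o(1))\frac{\sqrt{2\zeta}}{2t}\,\delta R^2 .
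$$

**Proof.** Below, expectations are under $P_\alpha^R$. Let $\Lambda=\mathrm dP^R_{\alpha'}/\mathrm dP^R_\alpha$. By Kantorovich–Rubinstein duality, it suffices to bound $\mathrm E\,T(\Lambda-1)$ for every function $T$ that is 1-Lipschitz with respect to $\Delta$. We may assume $|T|\le CR$.

Let $S=\sum\xi_z$ over the block. We have $\mathrm ES^2=R^2$, $\mathrm E\Lambda S=\delta R^2$ and $\mathrm E\Lambda^2=\exp(\delta^2R^2)$. Therefore

$$
\mathrm E(\Lambda-1-\delta S)^2=e^{\delta^2R^2}-1-\delta^2R^2\le\delta^4R^4,
$$

and so

$$
\mathrm E\,T(\Lambda-1)=\delta\,\mathrm E\,TS+o(\delta R^2/t). \tag{7}
$$

We shall approximate $S$ by a sum of terms, each of which vanishes unless some patch total is about $t$ standard deviations from zero.

Let $Y_{kz}$ be $a_k^{-1/2}$ times the sum of the $\xi$s over $D_k+z$, and let $Y_k$ have the same law. Fix a twice continuously differentiable probability density $\chi$ on $\mathbb R$ with support in $[0,1]$. Put $b=\exp\{(t+1)^2/2\}=N^{1-\eta+o(1)}$. By the Berry–Esseen theorem,

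$$
\mathrm E\chi(\pm Y_k-t)\ge(2\pi)^{-1/2}b^{-1}-CN^{-3}\ge c/b .
$$

Define

$$
\phi_k^\pm(y)=\frac{\chi(\pm y-t)}{\mathrm E\chi(\pm Y_k-t)},\qquad
f_k=\frac{\phi_k^+-\phi_k^-}{\mathrm E\,Y_k(\phi_k^+-\phi_k^-)(Y_k)},\qquad h_k(y)=y-f_k(y).
$$

The denominator of $f_k$ is at least $2t$, and

$$
\mathrm Eh_k(Y_k)=\mathrm EY_kh_k(Y_k)=0,\qquad \mathrm Eh_k(Y_k)^2\le Cb,\qquad |h_k'|+|h_k''|\le Cb. \tag{8}
$$

For each $k$, summing over the at most $R^2$ patches $D_k+z$, write

$$
S=a_k^{-1/2}\sum_zf_k(Y_{kz})+U_k+V_k,\qquad U_k=a_k^{-1/2}\sum_zh_k(Y_{kz}). \tag{9}
$$

The remainder $V_k$ is a combination, with weights in $[0,1]$, of the $\xi$s within distance $Cr_k$ of the edge of the block. Hence $\mathrm EV_k^2\le CR^{3/2}$ and $\mathrm E\,TV_k=o(R^2/t)$.

For the first term of (9), condition on the counts outside $D_k+z$. Both $\phi_k^\pm(Y_{kz})$ are probability densities for the counts inside, and $T$ then varies by at most the price of the patch. It follows that

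$$
a_k^{-1/2}\sum_z\mathrm E\,Tf_k(Y_{kz})\le(1+\eta+o(1))\frac{\sqrt{2\zeta}}{2t}R^2. \tag{10}
$$

It remains to show that the average $\bar U=M^{-1}\sum U_k$ is negligible. Each patch overlaps at most $Ca_k$ patches of its own size, so $\mathrm EU_k^2\le CbR^2$. For $k<l$, consider $\mathrm E\,h_k(Y_{kz})h_l(Y_{lz'})$, which is zero for disjoint patches. Otherwise write $Y_{lz'}=Y'+Y''$, where $Y'$ comes from the overlap and $Y''$ is independent of the smaller patch. There are two cases.

*The smaller patch lies inside the larger.* Then $Y'=(a_k/a_l)^{1/2}Y_{kz}$. Expand $h_l$ around $Y''$. By (8) the constant and linear terms contribute nothing, and the remainder contributes at most $Cb^{3/2}a_k/a_l$ in absolute value. For each $z'$ there are at most $a_l$ such $z$.

*The overlap is partial.* The constant term again contributes nothing. The bound on $h_l'$ and the Cauchy–Schwarz inequality leave at most $Cb^{3/2}r_k/r_l$. For each $z'$ there are at most $Cr_kr_l$ such $z$.

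Together these give $|\mathrm EU_kU_l|\le Cb^{3/2}R^2r_k/r_l\le CR^2/N$. Consequently

$$
\mathrm E\bar U^2\le CR^2(b/M+1/N)=R^2N^{-\eta+o(1)},
$$

and $\mathrm E\,T\bar U=o(R^2/t)$. Average (9) over $k$, and use (7) and (10). □

**Proof of Proposition 2.** The bound in Lemma 6 equals $(1+\eta+o(1))(1-\eta)^{-1/2}\|g\|_2\,\varepsilon R^2$. Choose $\eta$ so small that this is at most $c_0\varepsilon R^2$ for some $c_0<1$ and all small $\varepsilon$.

Tile the plane with $R\times R$ squares and use independent copies of the coupling. In each square, plant the bushes of a cheapest family of patches outside which the arrays agree. Let $\mathcal W$ be the closure of the complement of all the bushes.

Within each class, $F$ and $G$ have the same conditional distribution. For every pixel $z$ and class $j$, draw one sequence of independent fractures with that length distribution, orientation distribution $J$, and left endpoints uniform in $z$. Give the first $\omega_{zj}$ of them to $\Phi$ and the first $\omega'_{zj}$ to $\Phi'$. Add the same independent Poisson process of fractures longer than $L$ to both. The two processes have the required laws. A fracture that belongs to only one of them lies in the interior of a bush, so $\Phi\cap\mathcal W=\Phi'\cap\mathcal W$.

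Shifting everything by a uniform vector in $[0,R]^2$ makes the triple stationary and ergodic. Almost surely $\mathcal W\cap B_n$ is a finite union of triangles. Every bounded component of its complement contains the interior of a bush, so it is a window.

Removing a convex bush adds at most one component to any line that meets it. By the law of large numbers, $\limsup_n\kappa(\mathcal W\cap B_n)/n^2\le c_0\varepsilon$. By Lemma 1, the area of a bush is at most $CR$ times its price. The covered fraction is thus at most $CR\varepsilon=o(1)$. Hence $\mathcal W$ is $\varepsilon$-regular for small $\varepsilon$. □

## 6. Identifiability and optimality

Throughout this section the assumptions of Section 2 are in force. Finkelstein's set is

$$
\mathcal K_F=\Big\{x\mapsto\int_{(0,x]}g\,\mathrm dF:\ \int g\,\mathrm dF=0,\ \int g^2\,\mathrm dF\le1\Big\}.
$$

**Theorem 1.** *As $\varepsilon\to0$,*

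$$
\frac{\sqrt{\lambda\zeta}}{2\varepsilon\sqrt{\log\log(1/\varepsilon)}}\,(\mathcal I_\varepsilon-F)\longrightarrow\mathcal K_F
$$

*in the Hausdorff distance induced by the uniform norm on $[0,\tau]$.*

**Proof.** The set $\mathcal K_F$ is totally bounded. The functions $g$ of Proposition 2, together with $g=0$, generate a dense subset of it. So every element of $\mathcal K_F$ is within $o(1)$ of the rescaled identified set, uniformly.

Conversely, let $G\in\mathcal I_\varepsilon$, and regard $f=\sqrt\lambda(G-F)/(2\rho)$ as a signed measure. For any partition as in Section 3.2, the count arrays of $\Phi$ and $\Phi'$ agree on the clear pixels. Their block frequencies converge by the law of large numbers, so Corollary 1 applies. With two classes it gives

$$
|f(I)|\le\sqrt{F(I)}+o(1), \tag{11}
$$

uniformly over $G$, over intervals $I\subset(0,\tau]$, and for $I=(\tau,\infty)$.

Given $\eta>0$, split $(0,\tau]$ into finitely many classes, each a single point or an interval of $F$-mass at most $\eta^2$. Add the class $(\tau,\infty)$. Put $g=f(I)/F(I)$ on each class $I$ of positive mass, and $g=0$ on the others. By (11), $g$ is bounded and $\int g\,\mathrm dF=o(1)$. Corollary 1 gives

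$$
\|g\|_2^2=\int g\,\mathrm df\le\|g\|_2+o(1),
$$

so $\|g\|_2\le1+o(1)$. Thus $\int_{(0,\cdot]}g\,\mathrm dF$ is within $o(1)$ of $\mathcal K_F$. By (11) and the Cauchy–Schwarz inequality, it is also within $2\eta+o(1)$ of $f(0,\cdot]$ on $[0,\tau]$. □

The next theorem holds for all windows at once. The cover need not be stationary, and it may be chosen with full knowledge of the fractures.

**Theorem 2.** *Put $\sigma(x)=\{F(x)(1-F(x))/\lambda\}^{1/2}$.*

*(i) Almost surely,*

$$
\limsup_{n\to\infty}\ \sup_{W\in\mathcal C_n(\varepsilon)}\ \sup_{x\le\tau}\big\{|\hat F_n(x)-F(x)|-\sigma(x)\rho\big\}\le o(\rho),
$$

*where the right-hand side is non-random and does not depend on $F$.*

*(ii) For every $x\le\tau$ there is a triple $(\Phi,\Phi',\mathcal W)$ as in Section 2, with $\lambda'=\lambda$ and $\|G-F\|=O(\rho)$, such that every estimate $\tilde F_n(x)$ computed from the common map satisfies*

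$$
\max\{|\tilde F_n(x)-F(x)|,\ |\tilde F_n(x)-G(x)|\}\ge(\sigma(x)-o(1))\rho\qquad\text{for all }n.
$$

**Proof.** (i) Work on the event of Lemma 3. Choose a subsequence, with windows $W_n$ and points $x_n$, along which the limit superior is attained. The true vector $\alpha_n$ is compatible, so the error of the midpoint is at most half the range of the compatible ratios.

Choose compatible $\alpha_n'$ and $\alpha''_n$ whose ratios are within $1/n$ of the two ends of this range. For fixed $R$, the distribution $\mathbb P_R$ differs from a marginal of $\mathbb P_{R_n}$ by $O(R_n/n)$. Hence, for small $\varepsilon$, (3) and (4) show that $\alpha'_n$ and $\alpha_n''$ are bounded. Along a further subsequence the three vectors have limits $\alpha,\alpha',\alpha''$, any two of which are related by $\sim_\varepsilon$.

By Proposition 1, both $\alpha'$ and $\alpha''$ equal $\alpha+O(\rho)$. Apply Corollary 1 to $\alpha'\sim_\varepsilon\alpha''$ with $g=(1,0)$. It shows that the limiting range is at most $2\rho\{\lim\sigma(x_n)+o(1)\}$. All bounds are uniform over $\alpha_1+\alpha_2=\lambda$, and hence over $F$.

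(ii) If $\sigma(x)=0$ there is nothing to prove. Otherwise use Proposition 2 with $g$ approaching, sufficiently slowly, the standardized indicator of $(0,x]$ in $L^2(F)$. Then $G(x)-F(x)=(2\sigma(x)+o(1))\rho$, and the triangle inequality applies. □

Finally we consider the NPMLE, which we denote by $F_n^*$. We need two facts from van Zwet (2004, Section 3.4). First, his estimate $\hat Q$ is an average, over the observed pieces, of probability distributions on $[0,\tau]\cup\{\dagger,\ddagger\}$. An uncensored piece of length $y\le\tau$ contributes the point mass at $y$. Second, $F_n^*$ is obtained by weighting $\hat Q$ with $1/(|W|+\kappa y)$ and renormalizing, where $\dagger$ has the weight of $y=\tau$ and $\ddagger$ has weight zero.

**Theorem 3.** *Suppose $F(\tau)=1$ and $0<F(x)<1$. For small $\varepsilon$ there is an $\varepsilon$-regular $\mathcal W$, jointly stationary and ergodic with $\Phi$, such that almost surely*

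$$
\limsup_{n\to\infty}F_n^*(x)\le F(x)-c\,\varepsilon\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.
$$

**Proof.** Call a fracture short if its length is at most $x$. Let $\pi_k$ be the probability that at least $k$ short fractures start in a given pixel. Take the largest $k$ with $\pi_k\ge\varepsilon$, so that $k\sim\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

Shift the pixel grid uniformly at random. Select each pixel in which at least $k$ short fractures start, independently with probability $c_1\varepsilon/\pi_k$. Cover each selected pixel by a concentric square of side $2\lceil\tau\rceil+3$. For a small constant $c_1$, the closure $\mathcal W$ of the uncovered set is $\varepsilon$-regular.

The short fractures that start in selected pixels are completely hidden. Their number per unit area is some $h\ge c_1\varepsilon k$. Counts in different pixels and classes are independent, so only $O(\varepsilon)$ other fractures per unit area meet the cover. Each of them yields a bounded number of pieces, because the cover is a union of pixels.

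In the limit, therefore, the proportion of censored pieces is $O(\varepsilon)$. The proportion of short uncensored pieces is

$$
\frac{\lambda F(x)-h}{\lambda-h}+O(\varepsilon)\le F(x)-(1-F(x))\frac h\lambda+O(\varepsilon).
$$

By the first fact, $\hat Q(0,x]$ is within $O(\varepsilon)$ of this proportion and $\hat Q\{\dagger,\ddagger\}=O(\varepsilon)$. By the second, $F^*_n(x)=\hat Q(0,x]+O(\varepsilon)$. Since $k\to\infty$, the result follows. □

Thus joint ergodicity alone does not make the NPMLE consistent, and its worst-case bias exceeds the optimum (1) by an unbounded factor. Our own estimator serves to show what is attainable. We do not claim that it is practical to compute, and we have not treated the mean length or the values of $F$ beyond $\tau$.

## Appendix. Three classical results

*Minkowski's inequality* (Schneider 2014, Section 7.2). For compact convex sets in the plane, the mixed area satisfies $V(K,Z)^2\ge|K||Z|$ and $V(Z,Z)=|Z|$.

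*Freedman's inequality* (Freedman 1975). Suppose a martingale starts at zero, has increments bounded in absolute value by $c$, and has conditional variances summing to at most $v$. Then its final value exceeds $w$ in absolute value with probability at most $2\exp\{-w^2/(2v+2cw/3)\}$.

*Kantorovich–Rubinstein duality* (Villani 2009, Chapter 5). Let $P,Q$ be probability measures on a complete separable space with bounded metric $\Delta$. The minimum of $\mathrm E\Delta$ over couplings of $P$ and $Q$ is attained. It equals the supremum of $\int T\,\mathrm d(Q-P)$ over 1-Lipschitz functions $T$.
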